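# Automatic Learning of Bounded Unions of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_n$ be the class of erasing pattern languages whose patterns repeat no variable and have variables only among their last $n$ symbols. Case, Jain, Le, Ong, Semukhin and Stephan gave an automatic learner for unions of two members of $\mathcal P_n$ over at least three letters, and asked about unions of three or more. It is shown that for every $k$ and every finite alphabet, the unions of at most $k$ members have a consistent and confident automatic learner which remembers only a bounded number of examples. For fixed $n$ and a fixed non-unary alphabet, the optimal number of examples is $2^{k+O(\log k)}$. The study is then extended to arbitrary automatic families of erasing pattern languages. Their unions of at most $k$ members are always automatically learnable if and only if the alphabet size is neither two nor three.

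## 1 Introduction

This paper studies learning in the limit from positive data [1, 10] when both the target class and the learner are described by finite automata. An automatic learner, introduced by Jain, Luo and Stephan [11], receives one word per round. It computes a new memory and a hypothesis from this word and its old memory, using a function with a regular graph. Such a learner cannot archive its input. Consequently, some automatic families have a recursive learner but no automatic one, although the gap closes if every datum is repeated infinitely often [11] or if two work tapes are added [8].

Pattern languages are a standard test for a learning model. They were introduced by Angluin [2], and the erasing and regular variants are due to Shinohara [21]. Wright [22] showed that bounded unions of non-erasing pattern languages are learnable, and Case, Jain, Lange and Zeugmann [5] obtained iterative learners for them. These learners are recursive, and their constructions do not yield automatic learners.

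Case, Jain, Le, Ong, Semukhin and Stephan [6] investigated automatic learners for the classes $\mathcal P_n$. They learnt disjoint unions of two members over any alphabet, and arbitrary unions of two members over at least three letters [6, Theorems 15 and 21]. The second learner need not be consistent. On a language outside the class, its final hypothesis is only guaranteed to contain all but finitely many data. They left open the case of three or more members, which, to our knowledge, has remained open.

Their method uses the fact that, over a large enough alphabet, a datum missed by a hypothesis is accompanied by infinitely many other missed data. The learner can therefore afford to forget. This fails once the number of components reaches the alphabet size, since
$$\Sigma^*-\bigcup_{a\in\Sigma}a\Sigma^*=\{\varepsilon\}.$$
We show instead that every set of words has a subset of bounded size which is consistent with exactly the same unions. A learner which keeps such a subset loses nothing of relevance.

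The classes $\mathcal P_n$ contain all automatic families of erasing pattern languages when there are at least four letters [12]. Over two or three letters, patterns with repeated variables generate further regular languages [12, 20]. Reidenbach [18, 19] showed that the class of all erasing pattern languages is not learnable over two, three or four letters, but that class is not automatic. We show that over two or three letters even an automatic subfamily with a recursive learner can fail to have an automatic one.

The paper is organised as follows. Section 2 fixes the model. Section 3 solves the problem from [6] for every $k$ and every alphabet, allowing the part of a pattern after its constant prefix to be replaced by any regular language from a fixed finite set (Theorem 9). Section 4 determines the number of examples needed up to a factor polynomial in $k$ (Theorems 11 and 12). Section 5 determines the alphabets over which the result holds for all automatic families of erasing pattern languages (Theorem 17).

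## 2 The Model

Throughout, $\Sigma$ is a non-empty finite alphabet and $\mathbb N=\{0,1,2,\ldots\}$. We write $u\preceq w$ if $u$ is a prefix of $w$, and $|w|_a$ for the number of occurrences of the letter $a$ in $w$. The *least* string with some property always means the length-lexicographically least one. The *quotients* of a language $R$ are the sets $v^{-1}R=\{w:vw\in R\}$. A regular language has finitely many quotients.

The convolution $\mathrm{conv}(w_1,\ldots,w_r)$ writes the strings $w_1,\ldots,w_r$ on parallel tracks and pads the shorter ones on the right. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. A family $\{L_i:i\in I\}$ is automatic if $I$ is regular and the relation $w\in L_i$ is automatic.

**Fact 1 (Blumensath and Grädel [4], Khoussainov and Nerode [14]).** *The automatic relations are closed under first-order definitions.*

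For a class $\mathcal L$, let $\mathcal L^{(k)}$ consist of all unions of at most $k$ members of $\mathcal L$, including the empty union. The members used in a union are its *components*. If $\mathcal L$ is an automatic family, then so is $\mathcal L^{(k)}$.

A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ in which exactly the words of $L$ occur.

**Definition 2 (based on [6, 10, 11]).** Let $\Delta$ be a finite alphabet and $\{H_j:j\in J\}$ an automatic family. A *learner* has an initial memory and an initial hypothesis. In each round it maps its memory and the next item of the text to a new memory in $\Delta^*\cup\{?\}$ and a hypothesis in $J\cup\{?\}$. It is *automatic* if this map is automatic.

The learner *converges* to $j\in J$ if it outputs $j$ at some point and afterwards only $j$ or $?$. It *learns* $\mathcal L$ if, on every text for every $L\in\mathcal L$, it converges to some $j$ with $H_j=L$.

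**Definition 3.** A learner is

(a) *consistent* if each conjectured language contains all data seen so far;

(b) *confident* if it converges on every text for every language;

(c) *conservative* if it changes its hypothesis only on a datum outside the conjectured language;

(d) *set-driven* if its hypothesis depends only on the set of data seen;

(e) *iterative* if its memory always equals its hypothesis;

(f) *word length memory bounded* if its memory is at most a constant longer than the longest datum seen.

A learner *stores at most $b$ examples* if its memory is always the code of a set of at most $b$ data seen so far. The code lists these words in order on $b$ tracks, each word followed by an end marker, and leaves unused tracks empty.

The last restriction is a form of bounded example memory [15], which was studied for automatic learners in [7]. It implies (f).

**Remark 4.** Our lower bounds use the counting method of [11] and [6, Theorem 25]. The *configuration* of a learner consists of its memory and its most recent hypothesis other than $?$, if there is one. The configuration and the rest of the text determine the limit of the learner.

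By the pumping lemma, the output of an automatic function is at most a constant longer than its longest input. So for each automatic learner there is a constant $c$ with the following property. After $t$ data of length at most $\ell$, the memory and all hypotheses output so far have length at most $\ell+c(t+1)$. In particular, such inputs lead to only $2^{O(\ell+t)}$ configurations.

**Definition 5 [2, 6, 21].** A *pattern* $\pi$ is a string of letters from $\Sigma$ and variables. A *substitution* $\theta$ replaces each variable by a word of $\Sigma^*$, possibly empty, and yields the word $\pi\theta$. The set of all these words is the *erasing pattern language* $\mathit{Lang}(\pi)$. Every occurrence of the symbol $@$ stands for a fresh variable which occurs nowhere else. For $n\ge1$, let
$$G_n=\{\varepsilon\}\cup\bigcup_{m<n}@\,(\Sigma\cup\{@\})^m,\qquad \mathcal P_n=\{\mathit{Lang}(u\pi):u\in\Sigma^*,\ \pi\in G_n\}.$$

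Already $\mathcal P_1$ contains all singletons and all sets $u\Sigma^*$. The class of all its finite unions thus contains $\Sigma^*$ and every finite set, and so has no learner [10]. A bound on the number of components is therefore necessary.

## 3 Automatic Classes of the Unions of Many Pattern Languages

We first bound the number of examples needed to represent a set of data. We then show that an automatic learner can maintain these examples.

**Definition 6.** (a) For a finite set $\mathcal R$ of regular languages, let $\mathrm{Pre}(\mathcal R)=\{uR:u\in\Sigma^*,\ R\in\mathcal R\}$.

(b) A set $C\subseteq S$ is a *core* of $S$ for a class $\mathcal K$ if every member of $\mathcal K$ which contains $C$ also contains $S$.

The class $\mathrm{Pre}(\mathcal R)$ is an automatic family: given $u$ and a name of $R$, an automaton compares the input with $u$ and then runs an automaton for $R$. Moreover, $\mathcal P_n=\mathrm{Pre}(\{\mathit{Lang}(\pi):\pi\in G_n\})$.

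For $S\in\mathcal K$, a finite core is a characteristic sample in the sense of Angluin [3]. Here we need cores of arbitrary sets, with a size bound independent of the set. The recursion in the next proof resembles the one Monien [16] used for representative families of sets.

**Lemma 7.** *Suppose that the members of $\mathcal R$ have altogether $q$ distinct non-empty quotients. Then, for every $k\ge0$, every $S\subseteq\Sigma^*$ has a core of size at most $(q+2)^k$ for $\mathrm{Pre}(\mathcal R)^{(k)}$.*

**Proof.** Call a core for $\mathrm{Pre}(\mathcal R)^{(k)}$ a $k$-core. As this class contains $\emptyset$, a $k$-core of a non-empty set is non-empty.

The proof is by induction on $k$. If $|S|\le1$, take $S$ itself. If $k=0$ and $S\neq\emptyset$, take any one element of $S$.

Now suppose $k\ge1$ and $|S|\ge2$. Let $p$ be the longest common prefix of all words in $S$. The sets $S\cap\{p\}$ and $S\cap pa\Sigma^*$, for $a\in\Sigma$, partition $S$, and at least two of them are non-empty. Let $S_0$ be a non-empty one and let $S_1=S-S_0$. A word of $S_0$ and a word of $S_1$ always have longest common prefix $p$. Hence
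$$\text{if $uR$ meets both $S_0$ and $S_1$, then } u\preceq p. \tag{1}$$

By induction, choose $(k-1)$-cores of size at most $(q+2)^{k-1}$ for $S_0$, for $S_1$, and for $S-pQ$ for each of the $q$ quotients $Q$. Their union $C$ is a subset of $S$ of size at most $(q+2)^k$. Let $H\supseteq C$ be a union of at most $k$ components. We show that $H\supseteq S$.

*Case 1: No component meets both $S_0$ and $S_1$.* The chosen cores of $S_0$ and $S_1$ are non-empty, so each of the two sets is met by some component. Therefore, for $i\in\{0,1\}$, at most $k-1$ components meet $S_i$. Their union contains a $(k-1)$-core of $S_i$, and thus contains $S_i$.

*Case 2: Some component $uR$ meets both $S_0$ and $S_1$.* By (1), $p=uv$ for some $v$. Let $Q=v^{-1}R$. Since $S\subseteq p\Sigma^*$, we have $S\cap uR=S\cap pQ$, and in particular $Q\neq\emptyset$. The chosen core of $S-pQ$ is disjoint from $uR$, so it lies in the union of the other components. There are at most $k-1$ of these, so they cover $S-pQ$. The rest of $S$ lies in $uR$. □

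**Proposition 8.** *Let $\mathcal L$ be an automatic family in which every word belongs to only finitely many languages. Suppose that every subset of $\Sigma^*$ has a core of size at most $b$ for $\mathcal L^{(k)}$. Then $\mathcal L^{(k)}$ has a consistent, confident, conservative and set-driven automatic learner which stores at most $b$ examples. On a text for any set $S$ contained in a member of $\mathcal L^{(k)}$, the learner converges to an index of an inclusion-minimal such member.*

*There is also a consistent, confident and iterative automatic learner for $\mathcal L^{(k)}$ which stores at most $b$ examples.*

**Proof.** For $S\subseteq\Sigma^*$, let $V(S)=\{H\in\mathcal L^{(k)}:S\subseteq H\}$. Then $C\subseteq S$ is a core of $S$ iff $V(C)=V(S)$. Also, $V(S\cup S')=V(S)\cap V(S')$.

For distinct languages, write $H\lhd H'$ if the least word of their symmetric difference lies in $H'$. This is a linear order which extends proper inclusion.

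Let $C$ be finite and $V(C)\neq\emptyset$. Every member of $V(C)$ includes a member of $V(C)$ all of whose components meet $C$. By the assumption on $\mathcal L$, there are only finitely many unions of the latter kind. So $V(C)$ has a $\lhd$-least member, and we let $h(C)$ be its least index. If $V(C)=\emptyset$, let $h(C)$ be an additional index denoting $\Sigma^*$. Note that $h(C)$ depends only on $V(C)$.

The learner starts with the empty set as its memory, and with memory $C$ it conjectures $h(C)$. On input $w$ it updates $C$ as follows.

- If $w=\#$ or $V(C\cup\{w\})=V(C)$, it keeps $C$.
- Otherwise, among the cores of $C\cup\{w\}$ of size at most $b$, it takes the one with the least code.

Since $b$ is fixed, quantifiers over sets of at most $b$ words are quantifiers over their codes. So $h$ and the update are first-order definable from the membership relation of $\mathcal L^{(k)}$, the coding and the length-lexicographic order. By Fact 1, the learner is automatic.

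Let $D$ be the set of data seen so far. By induction on the rounds,
$$C\subseteq D\quad\text{and}\quad V(C)=V(D).$$
Hence the learner is consistent and set-driven. The set $V(D)$ only shrinks, and its $\lhd$-least member remains least for as long as it contains the data. Thus the learner is conservative.

Consider a text for an arbitrary set $S$. After finitely many rounds, $D$ includes a finite core of $S$. From then on $V(C)=V(S)$, so neither the memory nor the hypothesis changes again. This proves confidence. If $V(S)\neq\emptyset$, the final hypothesis denotes its $\lhd$-least member. This member is inclusion-minimal in $V(S)$, and it equals $S$ when $S\in\mathcal L^{(k)}$.

For the iterative learner, output the code of $C$ itself and interpret it as the language with index $h(C)$. This hypothesis space is automatic, and we have just seen that the memory converges on every text. □

**Theorem 9.** *Let $\Sigma$ be any finite alphabet, and let $\mathcal R$ be a finite set of regular languages with altogether $q$ non-empty quotients. For every automatic family $\mathcal L\subseteq\mathrm{Pre}(\mathcal R)$ and every $k\ge1$, the class $\mathcal L^{(k)}$ has automatic learners as in Proposition 8 which store at most $(q+2)^k$ examples.*

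**Proof.** If $w\in uR$, then $u\preceq w$. So each word lies in finitely many members of $\mathcal L$. A core for $\mathrm{Pre}(\mathcal R)^{(k)}$ is also a core for its subclass $\mathcal L^{(k)}$. The theorem now follows from Lemma 7 and Proposition 8. □

**Corollary 10.** *For every finite alphabet and all $n,k\ge1$, the class $\mathcal P_n^{(k)}$ has a word length memory bounded automatic learner which is consistent, confident, conservative and set-driven. On a text for any language $L$, it converges to an index of an inclusion-minimal member of $\mathcal P_n^{(k)}$ containing all of $L$.*

The last assertion uses $\Sigma^*\in\mathcal P_n$. Theorem 9 also applies when the variables among the last $n$ symbols are non-erasing or stand for single letters, as this only changes the finite set $\mathcal R$.

## 4 The Number of Stored Examples

For $\mathcal P_n$, the base $q+2$ in Theorem 9 depends on $n$ and $\Sigma$. We now show that the correct base is $2$.

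**Theorem 11.** *Let $g=|G_n|-1$. The learners of Theorem 9 for $\mathcal P_n^{(k)}$ can be chosen to store at most $2^k(1+kn)^g$ examples.*

**Proof.** Let $\mathcal I=\{\mathit{Lang}(\pi):\pi\in G_n-\{\varepsilon\}\}$. Every $R\in\mathcal I$ satisfies $\Sigma^*R=R$, so
$$u\preceq u'\quad\text{implies}\quad u'R\subseteq uR. \tag{2}$$

Furthermore, $R$ has at most $n$ quotients. To see this, merge adjacent variables and write its pattern as $@w_1@w_2\cdots@w_r$, where only $w_r$ may be empty. A deterministic automaton finds $w_1,\ldots,w_{r-1}$ one after the other, each as early as possible, and then checks that the remaining input ends with $w_r$. Its state consists of the current number $i$ and the longest prefix of $w_i$ which is a suffix of the input read during the search for $w_i$. This needs $1+|w_1\cdots w_r|\le n$ states.

For $\mathcal J\subseteq\mathcal I$, call a core for $\mathrm{Pre}(\mathcal J\cup\{\{\varepsilon\}\})^{(k)}$ a $(k,\mathcal J)$-core. We show by induction on $k$ that every $S$ has a $(k,\mathcal J)$-core of size at most $2^k(1+kn)^j$, where $j=|\mathcal J|$. The cases $k=0$ and $|S|\le1$ are as in Lemma 7.

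Otherwise define $p,S_0,S_1$ as in that lemma. Let $C$ be the union of the following cores, supplied by the induction hypothesis:

- $(k-1,\mathcal J)$-cores of $S_0$ and of $S_1$;
- for each $R\in\mathcal J$ and each quotient $Q$ of $R$, a $(k-1,\mathcal J-\{R\})$-core of $S-pQ$.

With $x=1+(k-1)n$, we get
$$|C|\le 2^kx^j+jn\,2^{k-1}x^{j-1}\le2^k(x+n)^j=2^k(1+kn)^j.$$

Let $H\supseteq C$ be a union of at most $k$ components from $\mathrm{Pre}(\mathcal J\cup\{\{\varepsilon\}\})$. We may assume that no component is contained in another one. If no component meets both $S_0$ and $S_1$, then $H\supseteq S$ as in Case 1 of Lemma 7.

Otherwise some component $uR$ meets both. It is not a singleton, so $R\in\mathcal J$. As in Case 2 of Lemma 7, $u\preceq p$ and $S\cap uR=S\cap pQ$ for a quotient $Q$ of $R$.

No other component of the form $u'R$, with the same $R$, meets $S$. If one did, then $u$ and $u'$ would be prefixes of a common word, and by (2) one of these two components would contain the other. So the other components which meet $S$ all come from $\mathrm{Pre}((\mathcal J-\{R\})\cup\{\{\varepsilon\}\})$. They cover the chosen $(k-1,\mathcal J-\{R\})$-core of $S-pQ$, and hence cover $S-pQ$. Thus $H\supseteq S$.

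The theorem follows by taking $\mathcal J=\mathcal I$ and applying Proposition 8. □

The matching lower bound holds for every automatic learner, whatever its memory format and whether or not it is consistent.

**Theorem 12.** *Suppose $|\Sigma|\ge2$, $n\ge1$ and $k\ge2$. Let $M$ be an automatic learner for $\mathcal P_n^{(k)}$ with memory alphabet $\Delta$. Then $|\Delta|\ge|\Sigma|^{2^{k-1}}$. If $M$ stores at most $b$ examples, then $b\ge2^{k-1}$.*

**Proof.** Assume $0,1\in\Sigma$ and put $r=2^{k-1}$. For $p\in\{0,1\}^{k-1}$ and $1\le i\le k-1$, let $p_i$ be the prefix of $p$ of length $i$ with its last bit flipped. Define
$$U_p=\bigcup_{i=1}^{k-1}p_i\Sigma^*,\qquad U'_p=\bigcup_{i=1}^{k-2}p_i\Sigma^*\ \cup\ p_{k-1}0\Sigma^*.$$
Both sets are unions of $k-1$ members of $\mathcal P_1$. Both are disjoint from $p\Sigma^*$, and both contain $p'0\Sigma^*$ for every other $p'\in\{0,1\}^{k-1}$. They differ on the word $p_{k-1}1$.

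Fix $\ell$. For a tuple $y=(y_p)_{p\in\{0,1\}^{k-1}}$ of words of length $\ell$, let $\tau_y$ list the $r$ words $p0y_p$. We claim that different tuples lead to different memories.

Suppose that $\tau_y$ and $\tau_{y'}$ lead to the same memory and that $y_p\neq y'_p$. Let $T$ and $T'$ be texts for $U_p$ and $U'_p$. Then $\tau_yT$ and $\tau_yT'$ are texts for the distinct members $U_p\cup\{p0y_p\}$ and $U'_p\cup\{p0y_p\}$ of $\mathcal P_n^{(k)}$. So on at least one continuation $T''\in\{T,T'\}$, the learner outputs a hypothesis other than $?$ after $\tau_y$. Its outputs on $T''$ after $\tau_{y'}$ are the same. Hence it has the same limit on $\tau_yT''$ and $\tau_{y'}T''$. These are texts for two members of $\mathcal P_n^{(k)}$, of which only the first contains $p0y_p$. This contradiction proves the claim.

So at least $|\Sigma|^{r\ell}$ memories occur. By Remark 4, they have length at most $\ell+d$, where $d$ does not depend on $\ell$. Thus
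$$|\Sigma|^{r\ell}\le1+(\ell+d+1)\,|\Delta|^{\ell+d}.$$
If $M$ stores at most $b$ examples, then also $|\Sigma|^{r\ell}\le(|\Sigma|^{\ell+k}+1)^b$. Taking $\ell$-th roots and letting $\ell\to\infty$ gives both assertions. □

For fixed $n$ and non-unary $\Sigma$, the optimal number of stored examples is therefore $2^{k+O(\log k)}$. Storing $b$ examples needs at most $(|\Sigma|+2)^b$ memory symbols, so the same estimate holds for the logarithm of the optimal size of the memory alphabet.

## 5 Patterns with Repeated Variables

We now allow arbitrary patterns and assume only that their languages form an automatic family. For large alphabets nothing new arises.

**Fact 13 (Jain, Ong, Pu and Stephan [12]; see also [6]).** *If $|\Sigma|\ge4$, then each automatic family of erasing pattern languages over $\Sigma$ is a subclass of $\mathcal P_n$ for some $n$.*

For one letter we use a theorem of Wright. A class has *finite elasticity* if there are no infinite sequences of words $w_0,w_1,\ldots$ and members $L_1,L_2,\ldots$ such that $w_0,\ldots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\ge1$. The theorem states that if $\mathcal L$ has finite elasticity, then so has $\mathcal L^{(k)}$ [17, 22]. The way of recording unary data in the next proof is from [11].

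**Proposition 14.** *If $\mathcal L$ is an automatic family of erasing pattern languages over $\{0\}$, then $\mathcal L^{(k)}$ has a word length memory bounded automatic learner for every $k\ge1$.*

**Proof.** Identify a word with its length. A pattern language then has the form $d+A$, where $d\in\mathbb N$ and $A$ is an additive submonoid of $\mathbb N$.

Suppose that numbers $w_i$ and languages $L_i=d_i+A_i$ violate finite elasticity. The $w_i$ are distinct. Since $d_i\le w_0$, there are a number $d$ and an infinite set $I$ with $d_i=d$ for all $i\in I$. Every $w_i$ lies in some $L_l$ with $l\in I$, so $w_i\ge d$.

Choose $i$ with $e=w_i-d>0$. Then choose $j,l\in I$ with $i<j<l$, $w_j<w_l$ and $w_j\equiv w_l\pmod e$. The monoid $A_l$ contains $e$ and $w_j-d$, and hence $w_l-d$. So $w_l\in L_l$, a contradiction.

Thus $\mathcal L$, and therefore $\mathcal L^{(k)}$, has finite elasticity. It follows that every set $S$ has a finite core for $\mathcal L^{(k)}$. Otherwise one could start with any $w_0\in S$ and repeatedly choose a member $L_i\supseteq\{w_0,\ldots,w_{i-1}\}$ and a word $w_i\in S-L_i$.

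The learner keeps a bit string which marks the lengths seen so far. If there is an inclusion-least member of $\mathcal L^{(k)}$ containing these data, it outputs the least index of that member. Otherwise it outputs $?$. By Fact 1 this learner is automatic. Once a core of the target has appeared, it always outputs the least index of the target. □

Over two or three letters, we construct pattern languages in which quadratically many short words can be included or omitted independently. For $m\ge2$, let
$$D_m=\{(a,b)\in\mathbb N^2:0<a+b<m\}.$$

Using erasing variables to select one of several alternatives is familiar from undecidability proofs for pattern inclusion [9, 13]. In the ternary case, we also let a spare letter elsewhere in a word correct the length of a unary block. This device is adapted from the examples of regular languages generated by non-regular patterns in [12]; see also [20].

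**Lemma 15.** *Let $\Sigma=\{0,1\}$ or $\Sigma=\{0,1,2\}$. There are regular sets $W_0,W_1,W_2$ and distinct words $v_0,v_1$ such that, for every $m\ge2$, the language*
$$B_m=W_0\cup\{0^a10^b1v:\ v\in W_2,\ \text{or } v\in W_1\text{ and }(a,b)\notin D_m\}$$
*has the following properties.*

*(a) For $v\in\{v_0,v_1\}$, the word $0^a10^b1v$ lies in $B_m$ iff $(a,b)\notin D_m$.*

*(b) For every $P\subseteq D_m$, the set $B_{m,P}=B_m\cup\{0^a10^b1v_0:(a,b)\in P\}$ is an erasing pattern language.*

**Proof.** Fix $m$ and $P$. Both constructions use the following *weighted variables*:

- $y_{a,b}$ for $m\le a+b<2m$;
- $x_{0,a,b}$ for $(a,b)\in P$;
- $x_{h,a,b}$ for $h\in\{1,2,3\}$ and $(a,b)\in D_m$.

In each case, $(a,b)$ is the *weight* of the variable. Let $\alpha$ and $\beta$ be strings of these variables such that a variable of weight $(a,b)$ occurs exactly $a$ times in $\alpha$ and exactly $b$ times in $\beta$. For $h\in\{0,1,2,3\}$, let $X_h$ be a string which lists each variable $x_{h,a,b}$ once. The order of the variables does not matter. We need three observations.

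(A) If $(a,b)\notin D_m$, then some substitution gives $\alpha\theta=0^a$ and $\beta\theta=0^b$ and erases all $X_h$. Indeed, $(a,b)$ is a possibly empty sum of weights of $y$-variables: split off pairs with coordinate sum $m$ until the remaining sum is below $2m$. Also, if the variable $x_{h,a,b}$ exists, then mapping it to $0$ and erasing all other weighted variables gives $\alpha\theta=0^a$, $\beta\theta=0^b$ and $X_h\theta=0$, and erases the other three strings $X_{h'}$.

(B) If no $X_h\theta$ contains a $0$, then $|(\alpha\beta)\theta|_0$ is zero or at least $m$. This holds because each $y$-variable occurs at least $m$ times in $\alpha\beta$.

(C) Suppose that $\alpha\theta=0^a$ and $\beta\theta=0^b$ with $(a,b)\in D_m$. Suppose also that $X_0\theta\in\{\varepsilon,0\}$ and that $X_1,X_2,X_3$ are erased. Then $X_0\theta=0$ and $(a,b)\in P$. Indeed, all $y$-variables are erased since $a+b<m$. As $a+b>0$, exactly one variable of $X_0$ is mapped to $0$, and its weight must be $(a,b)$.

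*Case 1: $\Sigma=\{0,1\}$.* Let $v_0=101$, $v_1=11$ and
$$W_0=\emptyset,\qquad W_1=\Sigma^*1\Sigma^*1\Sigma^*,\qquad W_2=W_1-(1^*\cup\{101\}).$$
Property (a) holds because $v_0,v_1\in W_1-W_2$. For (b), let
$$\pi=\alpha\,1\,\beta\,1\,E,\qquad E=@X_1@\;1\;@X_0X_2X_2\;1\;@X_3@.$$

We first show $B_{m,P}\subseteq\mathit{Lang}(\pi)$. With all $X_h$ erased, $E$ generates $W_1$. Every word of $W_2$ has the subsequence $011$, or equals $10^j1$ with $j\ge2$, or has the subsequence $110$. These three kinds of words are generated by $E$ when $X_1$, $X_2$ or $X_3$, respectively, is mapped to $0$ and the other $X_h$ are erased. In the same way, mapping $X_0$ to $0$ gives $101$. The inclusion now follows from (A), using $W_2\subseteq W_1$ when $(a,b)\notin D_m$.

Conversely, let $w=\pi\theta$ and write $w=0^a10^b1v$. Since $(\alpha1\beta1)\theta$ contains at least two $1$s, the word $E\theta$ is a suffix of $v$. So $v\in W_1$. If $v\in W_2$ or $(a,b)\notin D_m$, then $w\in B_m$. Hence assume that $(a,b)\in D_m$ and $v\in1^*\cup\{101\}$.

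If $v\in1^*$, then no $X_h\theta$ contains a $0$, and $|(\alpha\beta)\theta|_0=a+b$. This contradicts (B).

So $v=101$. Its suffix $E\theta$ contains two $1$s and therefore equals $101$. It follows that $\alpha\theta=0^a$ and $\beta\theta=0^b$, that $X_1,X_2,X_3$ are erased, and that $X_0\theta\in\{\varepsilon,0\}$. By (C), $(a,b)\in P$, so $w\in B_{m,P}$.

*Case 2: $\Sigma=\{0,1,2\}$.* A *splitting* of a word is a factorisation
$$e_1\;2\;e_2\;01^\ell2\;e_3\qquad(e_1,e_2,e_3\in\Sigma^*,\ \ell\ge0).$$
Call it *good* if $\ell\notin\{1,3\}$, or $|e_1|_1\ge3$, or $|e_2e_3|_1\ge1$. Define the regular sets as follows.

- $W_0$ consists of the words with a good splitting.
- $W_1$ consists of the words with a splitting in which $\ell=3$.
- $W_2$ consists of the words with a splitting in which $\ell=3$ and $|e_h|_0\ge2$ for some $h$.

Let $v_0=020011120$ and $v_1=201112$. Each contains exactly two $2$s and has exactly one splitting. It has $\ell=3$, with $e_1=e_2=e_3=0$ for $v_0$ and $e_1=e_2=e_3=\varepsilon$ for $v_1$. So both words lie in $W_1-W_2$. Putting $0^a10^b1$ in front of either word leaves the splitting unique and gives $|e_1|_1=2$, so the resulting word is not in $W_0$. This proves (a).

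For (b), take new variables $t,s,s',r_1,r_2,r_3$ and let
$$\pi=\alpha\,t\,\beta\,t\;F_1X_0\;2\;X_0F_2\;0\,\gamma\,2\;X_0F_3,$$
where
$$\begin{aligned}
F_1&=@r_1@r_1@r_1@X_1@X_1@,\\
F_h&=@r_h@X_h@X_h@\qquad(h=2,3),\\
\gamma&=s^2(s')^5\,r_1r_2r_3\,t^3.
\end{aligned}$$

We first show $B_{m,P}\subseteq\mathit{Lang}(\pi)$. Given a word with a good splitting, erase $t$ and all weighted variables. If $\ell\notin\{1,3\}$, then $\ell$ is a sum of $2$s and $5$s. So we erase $r_1,r_2,r_3$ and produce $1^\ell$ from $s$ and $s'$. If $\ell\in\{1,3\}$, choose $h$ such that $e_h$ witnesses goodness. Map $r_h$ to $1$ and $s$ to $1^{(\ell-1)/2}$, and erase $s'$ and the other two $r$-variables. In both situations the symbols $@$ can be filled so that $F_1,F_2,F_3$ produce $e_1,e_2,e_3$. Thus $W_0\subseteq\mathit{Lang}(\pi)$.

For the remaining words of $B_{m,P}$, map $t$ to $1$ and erase $s,s',r_1,r_2,r_3$. After merging adjacent symbols $@$, the pattern becomes
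$$\alpha1\beta1\;@X_1@X_1@X_0\;2\;X_0@X_2@X_2@\;01112\;X_0@X_3@X_3@.$$
By (A), it generates $0^a10^b1v$ in each of the following situations:

- $v\in W_1$ and $(a,b)\notin D_m$, by erasing all $X_h$;
- $v\in W_2$ and $(a,b)\in D_m$, by using $x_{h,a,b}$ for an $h$ with $|e_h|_0\ge2$;
- $v=v_0$ and $(a,b)\in P$, by using $x_{0,a,b}$.

As $W_2\subseteq W_1$, this completes the first inclusion.

Conversely, let $w=\pi\theta$ and assume $w\notin W_0$. The word $(0\gamma2)\theta$ has a factor $01^\ell2$, found by taking its first $2$ and the last $0$ before it. This factor gives a splitting of $w$ with
$$e_1=(\alpha t\beta tF_1X_0)\theta,$$
in which $(X_0F_2)\theta$ is a prefix of $e_2$ and $(X_0F_3)\theta$ is a suffix of $e_3$. The splitting is not good. So $\ell\in\{1,3\}$, $|e_1|_1\le2$ and $|e_2e_3|_1=0$.

By the form of $F_1,F_2,F_3$, no $r_h\theta$ contains a $1$. Counting the $1$s of $\gamma\theta$ gives
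$$\ell=2|s\theta|_1+5|s'\theta|_1+3|t\theta|_1.$$
Hence $\ell=3$ and $|t\theta|_1=1$. The three $1$s of $(t\theta)^3$ are adjacent, which forces $t\theta=1$. The factor $01112$ therefore ends at the last constant $2$ of $\pi$, and $e_3=(X_0F_3)\theta$.

The two occurrences of $t$ in $\alpha t\beta t$ account for all $1$s of $e_1$. So $\alpha\theta$ and $\beta\theta$ contain no $1$. They contain no $2$ either. Using such a $2$ as the first displayed $2$ of a splitting would put a $1$ into the middle part and make that splitting good. Thus $\alpha\theta=0^a$ and $\beta\theta=0^b$ for some $a,b$. Every weighted variable occurs in $\alpha\beta$, so each is mapped into $0^*$. We have obtained
$$w=0^a10^b1v,\qquad v=e'_1\,2\,e_2\,01112\,e_3\in W_1,$$
where $e'_1=(F_1X_0)\theta$ and $e'_1,e_2,e_3\in\{0,2\}^*$.

If $v\in W_2$ or $(a,b)\notin D_m$, then $w\in B_m$. Assume that neither holds. Then each of $e'_1,e_2,e_3$ contains at most one $0$. So $X_1,X_2,X_3$ are erased and $X_0\theta\in\{\varepsilon,0\}$. By (C), $X_0\theta=0$ and $(a,b)\in P$.

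It follows that $e'_1\in2^*0$ and $e_2,e_3\in02^*$. If one of these three words contained a $2$, then $w$ would have a factor $02$ with another $2$ somewhere to its left. This would give a good splitting with $\ell=0$. Therefore $e'_1=e_2=e_3=0$, so $v=v_0$ and $w\in B_{m,P}$. □

**Theorem 16.** *If $|\Sigma|\in\{2,3\}$, then some automatic family of erasing pattern languages over $\Sigma$ has a recursive learner but no automatic learner.*

**Proof.** In the notation of Lemma 15, let
$$Z_m=\{0^a10^b1v_0:(a,b)\in D_m\},\qquad K_m=B_m\cup Z_m.$$
Let $\mathcal E$ consist of all $K_m$ and all $K_m-\{z\}$, for $m\ge2$ and $z\in Z_m$. By Lemma 15, $Z_m$ is disjoint from $B_m$, and all members of $\mathcal E$ are erasing pattern languages.

Use the index $\mathrm{conv}(0^m,\varepsilon)$ for $K_m$ and the index $\mathrm{conv}(0^m,z)$ for $K_m-\{z\}$. The condition $(a,b)\in D_m$ says that $2<|0^a10^b1|<m+2$, which an automaton can check against $0^m$. Since $W_0,W_1,W_2$ and $v_0$ do not depend on $m$, the family $\mathcal E$ is automatic.

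By Angluin's criterion for automatic families ([1, 11]; see [6, Proposition 3]), a recursive learner exists if every member $L$ has a finite subset which lies in no member properly contained in $L$. Let $L$ have parameter $m$. By Lemma 15(a) and $v_1\neq v_0$, the word $0^m11v_1$ lies in $L$ but in no member with a larger parameter. So only finitely many members contain it. For each of these which is a proper subset of $L$, choose a word of $L$ outside it. Together with $0^m11v_1$, these words form the required subset.

Now suppose that an automatic learner learns $\mathcal E$. We have $|Z_m|=m(m+1)/2-1\ge m^2/2$, so $Z_m$ has at least $(m/2)^m$ subsets of size $m$. For each such subset $F$, fix a list $\tau_F$ of its elements. All these words have length at most $m+10$. By Remark 4, the lists lead to only $2^{O(m)}$ configurations.

For large $m$, two different subsets $F,F'$ therefore lead to the same configuration. Choose $z\in F-F'$ and a text $T$ for $K_m-\{z\}$. The learner has the same limit on $\tau_FT$ and $\tau_{F'}T$. But the first is a text for $K_m$ and the second is a text for $K_m-\{z\}$, a contradiction. □

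**Theorem 17.** *For every finite alphabet $\Sigma$ and every $k\ge1$, the following are equivalent.*

*(1) $|\Sigma|\notin\{2,3\}$.*

*(2) For every automatic family $\mathcal L$ of erasing pattern languages over $\Sigma$, the class $\mathcal L^{(k)}$ has a word length memory bounded automatic learner.*

*(3) For every automatic family $\mathcal L$ of erasing pattern languages over $\Sigma$, the class $\mathcal L^{(k)}$ has an automatic learner.*

**Proof.** Assume (1). If $|\Sigma|=1$, then (2) is Proposition 14. If $|\Sigma|\ge4$, then $\mathcal L^{(k)}\subseteq\mathcal P_n^{(k)}$ for some $n$ by Fact 13, and (2) follows from Corollary 10. Clearly (2) implies (3). Finally, a learner for $\mathcal L^{(k)}$ also learns $\mathcal L$, so (3) implies (1) by Theorem 16. □

**Remark 18.** Theorem 9 covers the non-erasing version of $\mathcal P_n$, but Theorem 17 does not carry over to non-erasing patterns. Suppose $0,1\in\Sigma$. The sets $\{u\}$, $u\Sigma^+$ and $\Sigma^\ell\Sigma^*$, for $u\in\Sigma^+$ and $\ell\ge1$, form an automatic family $\mathcal N$ of non-erasing pattern languages. We show that $\mathcal N^{(3)}$ has no automatic learner.

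Consider the lists $z_0,\ldots,z_{m-1}$ with $z_i\in0^i1\Sigma^*$ and $|z_i|=3m-i$. There are at least $2^{m^2}$ of them. For a given automatic learner and large $m$, Remark 4 yields two lists which lead to the same configuration and have different entries $z_i\neq z'_i$ for some $i$. The set
$$U=0^{i+1}\Sigma^+\cup\Sigma^{3m-i+1}\Sigma^*$$
contains all entries of both lists except $z_i$ and $z'_i$. If both lists are continued with a text for $U$, the learner fails on $U\cup\{z_i\}$ or on $U\cup\{z'_i\}$.

## 6 Conclusion

Bounded unions of members of $\mathcal P_n$ are automatically learnable over every alphabet, which answers the question of [6]. The learner can be made consistent, confident, conservative and set-driven. Over a non-unary alphabet, the number of examples it must store for $k\ge2$ components lies between $2^{k-1}$ and $2^k$ times a polynomial in $k$. Automatic learnability of bounded unions extends to all automatic families of erasing pattern languages exactly when the alphabet size is one or at least four.

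Two questions are left open here. One is the exact polynomial factor in the number of stored examples. The other is whether every automatic family of erasing pattern languages over two or three letters has a recursive learner.
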